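# Non-exchangeable Conformal Prediction without Labels: The Exact Worst-Case Total Coverage Gap and Minimax Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction can miss its target coverage when the test distribution differs from the calibration distribution. Correia and Louizos (2025) bounded this error, averaged over coverage levels, without using test labels, and minimized their bound to reweight the calibration data. We replace their bound with the best possible one. Our main theorem identifies the largest total coverage gap compatible with the unlabeled test distribution as the value of a convex minimization problem. It holds for every calibration size and needs no density. Although $m$ inputs with $K$ classes have $K^m$ labelings, one minimum cut finds the worst. One linear program then gives weights whose worst-case expected gap is within $2/\sqrt m$ of the minimax value, for every $K$, and this rate is optimal. For binary classifiers with continuously distributed confidence, the minimax gap is exactly $1/8$, whereas the earlier bound cannot certify less than $1/4$.

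## 1 Introduction

The coverage guarantee of conformal prediction (CP) [1] rests on exchangeability between calibration and test data. After a distribution shift, one would like to know how far coverage has moved and how to correct it. Often the only new data are unlabeled inputs.

Correia and Louizos [2] measure the damage by the *total coverage gap*, the coverage error averaged over target levels. Their main result, Theorem 3.3 of [2], bounds this gap using two auxiliary distributions that enclose the unknown test score distribution in the stochastic order. They observe that the bound is loose and conjecture that it can be tightened. We determine the tightest bound and show how to optimize it.

1. We give the exact worst case of the total coverage gap given the distribution of test inputs (Theorem 3.2). We also give the exact worst case under the stochastic dominance hypothesis of [2] alone (Theorem 3.4).
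2. We compute the sample version with one minimum cut (Theorem 3.6), and prove error bounds that do not depend on the number of classes (Theorem 3.7).
3. We learn calibration weights by a linear program and show that they approach the minimax gap at the optimal rate (Theorem 4.1).
4. We quantify the gain. It reaches a factor of two for ordinary binary classifiers (Proposition 6.1). When a bound on the test loss is also known, the gain over every pair of auxiliary distributions can be arbitrarily large (Proposition 6.2).

Section 2 fixes notation. Section 3 states the bounds and Section 4 uses them to learn weights. Earlier work is discussed in Section 5, followed by examples in Section 6 and conclusions in Section 7.

## 2 Background

### 2.1 Conformal Prediction

Let $\mathcal X$ be a measurable space, $\mathcal Y$ a finite or countable label set, and $s:\mathcal X\times\mathcal Y\to\mathbb R$ a measurable score. The calibration and test distributions are $P$ and $Q$. Under them, $S=s(X,Y)$ has laws $s_\sharp P$ and $s_\sharp Q$, with CDFs $F_P$ and $F_Q$. We write $u=1-\alpha$ for the target coverage.

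Let $S_{(1)}\le\dots\le S_{(n)}$ be the ordered scores of $n$ independent draws from $P$. As in [2], split CP at level $u$ returns $\{y:s(x,y)\le S_{(\lceil nu\rceil)}\}$. Its total coverage gap is

$$
\Delta_n(P,Q)=\int_0^1\big|\mathbb E F_Q(S_{(\lceil nu\rceil)})-\mathbb E F_P(S_{(\lceil nu\rceil)})\big|\,du .
$$

More generally, any probability measure $\nu$ on $\overline{\mathbb R}=[-\infty,\infty]$ supplies thresholds through its quantile function $\tau_\nu$. Weighted CP is the case $\nu=\sum_k w_k\delta_{S_{(k)}}$. The *realized gap* of these thresholds is

$$
L(\nu,Q)=\int_0^1|F_Q(\tau_\nu(u))-u|\,du .
$$

When $s_\sharp P$ is atomless, $L(s_\sharp P,Q)=\int|F_P-F_Q|\,dF_P$. This is the weighted CDF distance that bounds $\Delta_n(P,Q)$ in Theorem 3.2 of [2].

### 2.2 Optimal Transport on the Line

The distance $W_1$ between two laws on $\mathbb R$ is the smallest value of $\mathbb E|Z-Z'|$ over their couplings. The monotone coupling attains it. It equals the $L^1$ distance between the quantile functions, and also that between the CDFs [3].

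Let $\mathsf U$ be the uniform law on $(0,1)$. Since $F_Q\circ\tau_\nu$ is nondecreasing and pushes $\mathsf U$ to $(F_Q)_\sharp\nu$,

$$
L(\nu,Q)=W_1\big((F_Q)_\sharp\nu,\mathsf U\big)=\int_0^1\big|\nu\{t:F_Q(t)\le v\}-v\big|\,dv. \tag{1}
$$

In particular, the realized gap is convex in the weights.

## 3 Theoretical Results

Let $\mu$ be the law of the test inputs and $\mathcal Q(\mu)$ the set of all joint laws with input marginal $\mu$. Unlabeled data cannot distinguish the members of this set. The best label-free bounds are therefore

$$
V_n(P,\mu)=\sup_{Q\in\mathcal Q(\mu)}\Delta_n(P,Q),\qquad V(\nu,\mu)=\sup_{Q\in\mathcal Q(\mu)}L(\nu,Q).
$$

Both maximize a convex function, so it is not evident that they can be evaluated. All proofs are in Appendix A.

### 3.1 The Stochastic Dominance Bound

Suppose two CDFs satisfy $F_\uparrow\le F_Q\le F_\downarrow$. We call the set of CDFs between them the *band*. For finite $\mathcal Y$, the $(\min,\max)$ band is always valid: it takes $F_\downarrow$ and $F_\uparrow$ to be the CDFs of $\min_y s(X,y)$ and $\max_y s(X,y)$ under $\mu$.

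Put $G_\uparrow=F_\uparrow\circ\tau_\nu$ and $G_\downarrow=F_\downarrow\circ\tau_\nu$, and define

$$
B_{\rm CL}(\nu)=\int_0^1\big[(G_\downarrow(u)-u)_++(u-G_\uparrow(u))_+\big]du,\qquad
B_{\rm pt}(\nu)=\int_0^1\max\{G_\downarrow(u)-u,\;u-G_\uparrow(u)\}\,du .
$$

Using $(|z|+z)/2=z_+$, the stronger inequality in Theorem 3.3 of [2] reads $\Delta_n(P,Q)\le B_{\rm CL}(s_\sharp P)$. Their Wasserstein bound is a further relaxation.

The quantity $B_{\rm pt}\le B_{\rm CL}$ is an immediate refinement, obtained by taking the worst case at each level separately. It is still not tight, because it lets an input have different labels at different levels.

### 3.2 Exact Bound on the Total Coverage Gap without Labels

The following definition lets us treat $\Delta_n$ and $L$ together.

**Definition 3.1 (Gap functional and allocation).** Let $\lambda$ be a probability measure on $(0,1)$. Let $b_u\in[0,1]$ and $g_u(t)\in[0,1]$ be jointly measurable, with $g_u$ nonincreasing on $\mathbb R$ for every $u$. The associated *gap functional* is

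$$
D(Q)=\int\big|\mathbb E_Q\,g_u(S)-b_u\big|\,\lambda(du).
$$

An *allocation* is a jointly measurable function $c_u(x)\in[0,1]$ with $\mathbb E_\mu c_u(X)=b_u$ for every $u$.

Take $\lambda=\mathsf U$. Then $g_u(t)=\mathbb P(t\le S_{(\lceil nu\rceil)})$ and $b_u=\mathbb E_Pg_u(S)$ give $D=\Delta_n(P,\cdot)$. Likewise, $g_u(t)=\mathbf 1\{t\le\tau_\nu(u)\}$ and $b_u=u$ give $D=L(\nu,\cdot)$. Other choices of $\lambda$ restrict or weight the levels. An allocation assigns each input its own coverage target while preserving the average target.

**Theorem 3.2.** *For every gap functional and every $\mu$,*

$$
\boxed{\;\sup_{Q\in\mathcal Q(\mu)}D(Q)=\inf_{c}\ \mathbb E_\mu\,\sup_{y\in\mathcal Y}\int\big|g_u(s(X,y))-c_u(X)\big|\,\lambda(du),\;} \tag{2}
$$

*where $c$ ranges over allocations. More generally, for every bounded measurable $\kappa:\mathcal X\times\mathcal Y\to\mathbb R$,*

$$
\sup_{Q\in\mathcal Q(\mu)}\{D(Q)-\mathbb E_Q\kappa\}=R(\kappa):=\inf_c\ \mathbb E_\mu\sup_y\Big\{\int|g_u(s(X,y))-c_u(X)|\,\lambda(du)-\kappa(X,y)\Big\}. \tag{3}
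$$

*Both suprema over $Q$ may be restricted to laws under which $Y$ is a function of $X$.*

Every allocation thus gives a label-free upper bound, in which the worst label is chosen separately for each input. The bound is convex in the allocation, and minimizing it leaves no slack. No smaller bound on $\Delta_n(P,Q)$ can be deduced from $P$, $\mu$, $s$ and $n$.

The penalty in (3) accommodates prior knowledge, such as a bound on the test loss.

**Corollary 3.3.** *Let $\ell(x,y)\ge0$ be bounded and measurable, with $\mathbb E_{Q_0}\ell=0$ for some $Q_0\in\mathcal Q(\mu)$. For $\varepsilon>0$, let $D_\varepsilon=\sup\{D(Q):Q\in\mathcal Q(\mu),\ \mathbb E_Q\ell\le\varepsilon\}$. Then*

$$
D_\varepsilon\le\inf_{\beta\ge0}\{\beta\varepsilon+R(\beta\ell)\}\le3D_\varepsilon .
$$

### 3.3 Exact Bound under Stochastic Dominance

We next use only the information assumed in [2]. Write $\operatorname{med}$ for the median of three numbers, and $V_{\rm sd}(\nu)$ for the supremum of $L(\nu,\cdot)$ over score laws in the band.

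**Theorem 3.4.** *Let $\nu=s_\sharp P$ be atomless and let $F_\uparrow\le F_\downarrow$ be any two CDFs.*

*(a) For each $n$, the supremum of $\Delta_n$ over the band equals the right side of (2), with the $g,b,\lambda$ of $\Delta_n(P,\cdot)$ and with inputs, labels and score replaced by*

$$
X\sim\mathsf U,\qquad\mathcal Y=\mathbb Q,\qquad \tilde s(x,y)=\operatorname{med}\big(F_\downarrow^{-1}(x),\,y,\,F_\uparrow^{-1}(x)\big).
$$

*(b) These suprema are at most $V_{\rm sd}(\nu)$ and converge to it as $n\to\infty$. Moreover,*

$$
V_{\rm sd}(\nu)=\sup_{0=v_0<\dots<v_r=1}\ \sum_{i=1}^r\ \max_{v\in\{v_{i-1},v_i\}}\int_{v_{i-1}}^{v_i}\big|\operatorname{med}(G_\uparrow(u),v,G_\downarrow(u))-u\big|\,du, \tag{4}
$$

*where the supremum is over all finite partitions.*

For instance, if $G_\uparrow=0$ and $G_\downarrow=1$, a block in (4) contributes half its squared length. Then $V_{\rm sd}=1/2$, while $B_{\rm pt}=3/4$ and $B_{\rm CL}=1$. In general the bounds are ordered as follows.

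**Proposition 3.5.** *For finite $\mathcal Y$, the $(\min,\max)$ band and any $\nu$,*

$$
V(\nu,\mu)\le V_{\rm sd}(\nu)\le B_{\rm pt}(\nu)\le B_{\rm CL}(\nu)\le2V(\nu,\mu).
$$

*The two middle inequalities hold for every band. If $s_\sharp P$ is atomless, then $V_n(P,\mu)\le V(s_\sharp P,\mu)$, with convergence as $n\to\infty$.*

### 3.4 Computing and Estimating the Bound

Let $\hat\mu$ be the empirical law of $m$ independent inputs $x_1,\dots,x_m$ from $\mu$, drawn independently of the calibration data. From here on, $|\mathcal Y|=K<\infty$.

**Theorem 3.6.** *If $\lambda$ is supported on $N$ points, then $\max_{Q\in\mathcal Q(\hat\mu)}D(Q)$ and a maximizing labeling are given by one minimum cut in a network with $N+m(K-1)+2$ vertices. If $\nu$ is supported on $n$ points, then $V(\nu,\hat\mu)$ is given exactly by such a network with $N\le n+m$ and $O(m(n+m+K))$ arcs.*

The dual form (2) also controls the sampling error, with no union bound over labelings.

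**Theorem 3.7.** *(a) Let $\hat{\mathsf U}_m$ be the empirical law of $m$ independent uniform variables. For every fixed $\nu$,*

$$
0\le\mathbb E\,V(\nu,\hat\mu)-V(\nu,\mu)\le\mathbb E\,W_1(\hat{\mathsf U}_m,\mathsf U)\le\frac{\pi}{8\sqrt m}.
$$

*The middle inequality is attained for every $m$.*

*(b) Let $s_\sharp P$ be atomless, let $\hat P_n$ be the empirical calibration law, and put $\hat V=V(s_\sharp\hat P_n,\hat\mu)$. With probability at least $1-\delta$,*

$$
\sup_{Q\in\mathcal Q(\mu)}\Delta_n(P,Q)\le V(s_\sharp P,\mu)\le\hat V+\sqrt{\frac12\Big(\frac1n+\frac1m\Big)\log\frac1\delta}.
$$

*Conversely, $\mathbb E\hat V\le V(s_\sharp P,\mu)+\pi/(8\sqrt m)+\sqrt{\pi/(2n)}$.*

The sample bound in Appendix A.3 of [2] contains the unknown density of the calibration scores. The bound in (b) is a function of the data alone.

## 4 Learning

Correia and Louizos learn weights by gradient descent on their bound, using a kernel density estimate. Theorem 3.2 turns the maximum over labelings into a minimum, so we can minimize the exact worst case jointly over weights and allocations.

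Hold the calibration data fixed. Let $T$ be the set of permitted thresholds. It is either a finite set, such as the calibration scores together with $+\infty$, or all of $\overline{\mathbb R}$. Define

$$
V_T^*(\mu)=\inf_{\nu:\,\nu(T)=1}V(\nu,\mu).
$$

> **Algorithm 1: Minimax weights from unlabeled data**
>
> **Input:** unlabeled inputs $x_1,\dots,x_m$, score $s$, threshold set $T$.
>
> 1. Let $t_1<\dots<t_p$ list $T$ if it is finite. Otherwise let them list $-\infty$ and all scores $s(x_j,y)$.
> 2. Set $r=\lceil2\sqrt m\rceil$ and $u_i=(i-\frac12)/r$ for $i=1,\dots,r$.
> 3. Minimize $\frac1m\sum_jv_j$ over $(a_{ik},\gamma_{ikj},v_j)$, breaking ties by a fixed rule, subject to
> $$\sum_ka_{ik}=\frac1r,\qquad0\le\gamma_{ikj}\le a_{ik},\qquad\frac1m\sum_j\gamma_{ikj}=u_ia_{ik},$$
> $$v_j\ge\sum_{i,k:\ s(x_j,y)\le t_k}(a_{ik}-\gamma_{ikj})+\sum_{i,k:\ s(x_j,y)>t_k}\gamma_{ikj}\qquad\text{for all }j,y.$$
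>
> **Output:** $\hat\nu=\sum_kw_k\delta_{t_k}$, where $w_k=\sum_ia_{ik}$.

This linear program has $O(pm^{3/2}+mK)$ variables and constraints. By a *procedure* we mean any possibly randomized map from the unlabeled sample to a probability measure $\tilde\nu$ on $T$.

**Theorem 4.1.** *(a) For every $\mu$, every procedure satisfies $\sup_{Q\in\mathcal Q(\mu)}\mathbb E L(\tilde\nu,Q)\ge V_T^*(\mu)$, even if it knows $\mu$.*

*(b) For every $\mu$, Algorithm 1 satisfies*

$$
\sup_{Q\in\mathcal Q(\mu)}\mathbb E L(\hat\nu,Q)\le V_T^*(\mu)+\frac2{\sqrt m}.
$$

*(c) For every $Q\in\mathcal Q(\mu)$, with probability at least $1-\delta$, simultaneously for all $\nu$,*

$$
L(\nu,Q)\le V(\nu,\hat\mu)+\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

*(d) For $T=\overline{\mathbb R}$, there is a score such that every procedure satisfies $\sup_{Q\in\mathcal Q(\mu)}\mathbb EL(\tilde\nu,Q)\ge V_T^*(\mu)+1/(40\sqrt m)$ for some $\mu$.*

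Because (c) is uniform in $\nu$, the same data can be used to learn the weights, calibrate, and certify the result. This also applies to weights produced by the method of [2].

## 5 Related Work

Weighted CP restores coverage under a known covariate shift [4], and fixed weights give total variation bounds under more general departures from exchangeability [5]. Xu et al. [6] bound the coverage gap by a Wasserstein distance between score laws. Ramos et al. [7] instead compare the law of the realized coverage with its beta reference. The distances in these last two bounds depend on the labeled test distribution.

The closest work is [2]. The total coverage gap, the use of all candidate scores in place of the missing label, and the idea of learning weights from a label-free bound are due to its authors. Siahkali et al. [8] subsequently bound the same kind of gap for Lipschitz classifiers under a bounded label-conditional shift. Our main theorem places no restriction on the shift. Han et al. [9] prove that unlabeled data cannot identify classwise thresholds under unrestricted shift, and study how many labels are needed. Calibration with the largest candidate score appears in work on partial labels [10], and sharp label-free bounds on metrics such as accuracy appear in weak supervision [11]. To our knowledge, the exact worst-case total coverage gap and the weights that minimize it have not been determined before.

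Our proofs adapt several classical ideas. Rounding all variables with one uniform random number underlies the Lovász extension and its version for ordered domains [12, 13]. The construction in Lemma A.1 is the decomposition of an option on a comonotone sum into options on its terms [14, 15]. The network uses the cut representation of quadratic binary functions [16] and the layered encoding of ordered labels [17]. Representing a band of CDFs by a random interval is standard in imprecise probability [18]. These tools apply here because the score orders the labels of an input in the same way at every coverage level.

## 6 Examples

### 6.1 Classification with Predicted Probabilities

Consider the score used in [2], namely $s(x,y)=1-f_y(x)$, where $f(x)$ is a probability vector. Let $\nu_0=\frac12(\delta_{-\infty}+\delta_{+\infty})$. This rule returns the empty set for $u\le1/2$ and all labels otherwise, so its gap is $1/4$ under every $Q$.

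**Proposition 6.1.** *Use this score and the $(\min,\max)$ band.*

*(a) For every $K$, $f$, $\mu$ and $\nu$, we have $B_{\rm CL}(\nu)\ge B_{\rm pt}(\nu)\ge V_{\rm sd}(\nu)\ge1/4$, with equality throughout at $\nu_0$.*

*(b) If $K=2$ and $\max_yf_y(X)$ is atomless under $\mu$, then $V^*_{\overline{\mathbb R}}(\mu)=1/8$. The thresholds*

$$
\tau(u)=\begin{cases}F_\downarrow^{-1}(u),&u\le1/2,\\ F_\uparrow^{-1}(u),&u>1/2\end{cases}
$$

*have realized gap exactly $1/8$ under every $Q\in\mathcal Q(\mu)$.*

By (a), a rule that ignores the data is a global minimizer of the earlier bound. Indeed, no bound valid over the whole band can certify an improvement on that rule. By (b), the exact bound halves the gap.

The levels $0.1$ and $0.9$ show why. Each of the 10% most confident inputs adds to undercoverage at $0.1$ if it is misclassified, and to overcoverage at $0.9$ if it is classified correctly. The band charges it for both.

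### 6.2 A Known Bound on the Test Error

**Proposition 6.2.** *Let $\mu=\nu=\mathsf U$, $\mathcal Y=\{0,1\}$, $0<\varepsilon<1$ and $s(x,y)=x+\varepsilon y$. Suppose $Q(Y=1)\le\varepsilon$. Then Corollary 3.3 gives $L(\nu,Q)\le\varepsilon^2$. Every band valid for all such $Q$ has $B_{\rm CL}(\nu)\ge V_{\rm sd}(\nu)\ge\varepsilon/2$.*

### 6.3 Discussion

**Size of the improvement.** Without prior knowledge, Proposition 3.5 shows that no bound valid for all $n$ can improve on the $(\min,\max)$ bound of [2] by more than a factor of two. Proposition 6.1 shows that this factor is attained.

**Limitations.** The exact worst case can be large, since it allows every labeling. Theorem 4.1 concerns the realized gap of threshold rules for a fixed score. It does not guarantee nominal coverage at a particular level or control set size. Corollary 3.3 is sharp only up to a factor of three. We report no experiments, and minimax weights need not outperform other weights on a benign shift.

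## 7 Conclusion

We have characterized the worst-case total coverage gap given unlabeled test data, and also given only a pair of dominating and dominated score laws. The characterization yields an exact minimum-cut algorithm, sample bounds free of the number of classes, and a linear program for calibration weights that are minimax up to an unavoidable term of order $m^{-1/2}$.

## Appendix A: Proofs

We use three published results.

* **Minimax theorem [19].** Let $A$ be a compact convex subset of a Hausdorff topological vector space and $C$ a convex set. If $\Phi:C\times A\to\mathbb R$ is convex in its first argument, and concave and upper semicontinuous in its second, then $\inf_C\max_A\Phi=\max_A\inf_C\Phi$.
* **DKW inequality [20].** The empirical CDF of $m$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>t)\le2e^{-2mt^2}$. Integrating gives $\mathbb E\|\hat F-F\|_\infty\le\sqrt{\pi/(2m)}$.
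* **Bounded differences [21].** If $Z$ is a function of independent variables and changing the $i$th changes $Z$ by at most $d_i$, then $\mathbb P(Z\le\mathbb EZ-t)\le\exp(-2t^2/\sum_i d_i^2)$.

### A.1 Exact Bound without Labels

Write

$$
\phi_c(x,y)=\int|g_u(s(x,y))-c_u(x)|\,\lambda(du)-\kappa(x,y).
$$

For any jointly measurable $c$ with values in $[0,1]$ and any $Q\in\mathcal Q(\mu)$, the triangle and Jensen inequalities give

$$
D(Q)-\mathbb E_Q\kappa\le\mathbb E_\mu\sup_y\phi_c(X,y)+\int|\mathbb E_\mu c_u(X)-b_u|\,\lambda(du). \tag{5}
$$

The last term vanishes for allocations, which proves "$\le$" in (3). The converse rests on the next lemma.

**Lemma A.1.** *Let $\mathcal Y$ be finite and $Q\in\mathcal Q(\mu)$. There are an allocation $c$ and measurable labelings $y_\theta:\mathcal X\to\mathcal Y$, $0<\theta<1$, such that the laws $Q_\theta$ of $(X,y_\theta(X))$ satisfy*

$$
\mathbb E_Q\phi_c=\int_0^1\{D(Q_\theta)-\mathbb E_{Q_\theta}\kappa\}\,d\theta .
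$$

*Proof.* Let $q(y\mid x)$ be the conditional label probabilities of $Q$. At each $x$, order the labels by increasing score, breaking ties in a fixed order. Divide $(0,1]$ into consecutive half-open intervals of lengths $q(y\mid x)$ in that order. Let $y_\theta(x)$ be the label whose interval contains $\theta$. This map is jointly measurable, and $Q=\int_0^1Q_\theta\,d\theta$.

Set $h_u(x,\theta)=g_u(s(x,y_\theta(x)))$ for $0<\theta<1$. Extend it by $1$ for $\theta\le0$ and by $0$ for $\theta\ge1$. For every $u$ and $x$, it is nonincreasing in $\theta$. So is $H_u(\theta)=\mathbb E_\mu h_u(X,\theta)$. Define the measurable function

$$
\theta_u=\int_0^1\mathbf 1\{H_u(\theta)>b_u\}\,d\theta .
$$

Then $H_u(\theta)\ge b_u$ for all real $\theta<\theta_u$, and $H_u(\theta)\le b_u$ for all real $\theta>\theta_u$.

Let $h_u^\pm(x)=\lim_{k\to\infty}h_u(x,\theta_u\mp1/k)$. These functions are jointly measurable and $h_u^-\le h_u^+$. Bounded convergence gives $\mathbb E_\mu h_u^-\le b_u\le\mathbb E_\mu h_u^+$. With the convention $0/0=0$, put

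$$
c_u(x)=h_u^-(x)+\frac{b_u-\mathbb E_\mu h_u^-}{\mathbb E_\mu h_u^+-\mathbb E_\mu h_u^-}\big(h_u^+(x)-h_u^-(x)\big).
$$

This is an allocation, and $h_u^-\le c_u\le h_u^+$.

If $\theta<\theta_u$, then $h_u(x,\theta)\ge c_u(x)$ for every $x$. If $\theta>\theta_u$, the reverse inequality holds for every $x$. The sign therefore does not depend on $x$, and

$$
\mathbb E_\mu|h_u(X,\theta)-c_u(X)|=|H_u(\theta)-b_u|\qquad(\theta\ne\theta_u).
$$

Integrate over $\theta\in(0,1)$ and $u\sim\lambda$. By Fubini's theorem, the left side becomes $\mathbb E_Q(\phi_c+\kappa)$ and the right side becomes $\int_0^1D(Q_\theta)\,d\theta$. Subtracting $\mathbb E_Q\kappa=\int_0^1\mathbb E_{Q_\theta}\kappa\,d\theta$ finishes the proof. ∎

**Proof of Theorem 3.2.** Let $M$ be the supremum of $D(Q)-\mathbb E_Q\kappa$ over deterministic labelings. By (5), it remains to show $R(\kappa)\le M$.

First let $\mathcal Y$ be finite. The set $A=\{q\in L^2(\mu)^{\mathcal Y}:q\ge0,\ \sum_yq_y=1\}$ is closed, bounded and convex, hence weakly compact. The function

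$$
\Phi(c,q)=\mathbb E_\mu\sum_yq_y(X)\phi_c(X,y)
$$

is linear and weakly continuous in $q$, and convex on the convex set of allocations. Also $\max_q\Phi(c,q)=\mathbb E_\mu\max_y\phi_c(X,y)$. The minimax theorem and Lemma A.1 give

$$
R(\kappa)=\inf_c\max_q\Phi(c,q)=\max_q\inf_c\Phi(c,q)\le M.
$$

Now let $\mathcal Y$ be countable, and let $\mathcal Y_N$ consist of its first $N$ elements. Put $\rho(t)=\int g_u(t)\lambda(du)$. Since all $g_u$ are nonincreasing, $\int|g_u(t)-g_u(t')|\lambda(du)=|\rho(t)-\rho(t')|$. With $z(x,y)=(\rho(s(x,y)),\kappa(x,y))$, it follows that

$$
|\phi_c(x,y)-\phi_c(x,y')|\le\|z(x,y)-z(x,y')\|_1\qquad\text{for every }c.
$$

The set $\{z(x,y):y\in\mathcal Y\}$ is bounded in $\mathbb R^2$, hence totally bounded. Thus

$$
d_N(x)=\sup_y\min_{y'\in\mathcal Y_N}\|z(x,y)-z(x,y')\|_1
$$

is uniformly bounded and tends to zero for each $x$. The finite case applied to $\mathcal Y_N$ yields $R(\kappa)\le M+\mathbb E_\mu d_N$. Letting $N\to\infty$ proves (3), and $\kappa=0$ gives (2). ∎

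**Proof of Corollary 3.3.** If $\mathbb E_Q\ell\le\varepsilon$, then (3) gives $D(Q)\le\beta\varepsilon+R(\beta\ell)$ for all $\beta\ge0$.

For the second inequality, take $\beta=2D_\varepsilon/\varepsilon$. Let $Q\in\mathcal Q(\mu)$ and $e=\mathbb E_Q\ell$. If $e\le\varepsilon$, then $D(Q)-\beta e\le D_\varepsilon$. Otherwise put $p=\varepsilon/e$ and $Q'=pQ+(1-p)Q_0$, so that $\mathbb E_{Q'}\ell=\varepsilon$. Since $D$ is the norm of an affine function of $Q$,

$$
pD(Q)\le D(Q')+(1-p)D(Q_0)\le2D_\varepsilon,
$$

and hence $D(Q)-\beta e\le0$. By (3), $R(\beta\ell)\le D_\varepsilon$. ∎

### A.2 Exact Bound under Stochastic Dominance

**Lemma A.2.** *If $s_\sharp P$ is atomless, then $\Delta_n(P,Q)\le L(s_\sharp P,Q)$, with convergence as $n\to\infty$. The same holds for the suprema of the two sides over any family of test score laws.*

*Proof.* The inequality is that of [2], and we recall the argument. Put $d(u)=F_Q(F_P^{-1}(u))-u$ and let $U_{(k)}$ be uniform order statistics. Then

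$$
\Delta_n(P,Q)=\int_0^1|\mathbb E\,d(U_{(\lceil nu\rceil)})|\,du\le\frac1n\sum_{k=1}^n\mathbb E|d(U_{(k)})|=\int_0^1|d(u)|\,du .
$$

The function $d$ is bounded and continuous almost everywhere, and $U_{(\lceil nu\rceil)}\to u$ in probability. Bounded convergence gives the limit. Finally, $\sup_Q\Delta_n\le\sup_QL$, while $\liminf_n\sup_Q\Delta_n\ge L(s_\sharp P,Q')$ for every $Q'$ in the family. ∎

**Proof of Theorem 3.4.** (a) Under any labeling, $\tilde s(X,Y)$ lies between $F_\downarrow^{-1}(X)$ and $F_\uparrow^{-1}(X)$, so its law is in the band. Conversely, if $F$ is in the band, then $F_\downarrow^{-1}\le F^{-1}\le F_\uparrow^{-1}$. The labeling $y(x)=\lfloor NF^{-1}(x)\rfloor/N$ gives a score within $1/N$ of $F^{-1}(x)$. Each $g_u$ is continuous because $s_\sharp P$ is atomless, so the gaps of these labelings converge to the gap of $F$. The two suprema agree, and Theorem 3.2 applies.

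(b) The first assertion is Lemma A.2. To prove "$\ge$" in (4), fix a partition and choose an endpoint of each block. Let $J$ equal the chosen endpoint on $[v_{i-1},v_i)$, with $J(1)=1$. Then $J$ is nondecreasing and right-continuous. Hence

$$
F=\operatorname{med}(F_\uparrow,\,J\circ F_P,\,F_\downarrow)
$$

is a CDF in the band. Since $F\circ\tau_\nu=\operatorname{med}(G_\uparrow,J,G_\downarrow)$, its realized gap is the corresponding sum in (4).

For "$\le$", take $F$ in the band and set $G=F\circ\tau_\nu$ and $G_N=\lfloor NG\rfloor/N$. The nondecreasing function $G_N$ has finitely many steps. There is therefore a finite partition on whose blocks $G_N(u)-u$ is alternately positive and negative, apart from finitely many points. We ignore those points below.

On a positive block $(v_{i-1},v_i)$ we have $G_N\le v_i$. This is clear if $v_i=1$. Otherwise $G_N(u)\le G_N(u')<u'$ for points $u'\downarrow v_i$. Consequently

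$$
\operatorname{med}(G_\uparrow,v_i,G_\downarrow)\ge\min(v_i,G_\downarrow)\ge G_N>u.
$$

On a negative block, the symmetric argument gives $G_N\ge v_{i-1}$, and so

$$
\operatorname{med}(G_\uparrow,v_{i-1},G_\downarrow)\le\max(G_\uparrow,v_{i-1})\le G\le G_N+1/N.
$$

The sum in (4) is thus at least $\int|G_N-u|\,du-1/N\ge\int|G-u|\,du-2/N$. Let $N\to\infty$. ∎

**Proof of Proposition 3.5.** Every $Q\in\mathcal Q(\mu)$ has its score law in the $(\min,\max)$ band, which gives the first inequality. If $G_\uparrow\le G\le G_\downarrow$, then

$$
|G-u|\le\max\{G_\downarrow-u,\,u-G_\uparrow\}\le(G_\downarrow-u)_++(u-G_\uparrow)_+,
$$

which gives the next two. The labelings that minimize and maximize the score define laws $Q^{\min},Q^{\max}\in\mathcal Q(\mu)$. Hence $B_{\rm CL}(\nu)\le L(\nu,Q^{\min})+L(\nu,Q^{\max})\le2V(\nu,\mu)$. The final assertion is Lemma A.2. ∎

### A.3 Computing and Estimating the Bound

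We treat repeated inputs as distinct sample points. This leaves the attainable score laws unchanged. Every member of $\mathcal Q(\hat\mu)$ is a mixture of the $K^m$ labelings of the sample, so a convex function of $Q$ attains its maximum at one of them.

**Proof of Theorem 3.6.** Index the levels by $i$, with masses $\lambda_i$ and targets $b_i$. Sort the labels of $x_j$ by decreasing score. Let $g_{ijk}$ be the value of $g_i$ at the $k$th score, so that $d_{ijk}=g_{ijk}-g_{ij,k-1}\ge0$ for $k\ge2$.

Encode the label of $x_j$ by binary variables $z_{j2}\ge\dots\ge z_{jK}$, where $z_{jk}=1$ means that its rank is at least $k$. Since $|v|=\max_{\xi\in\{0,1\}}(2\xi-1)v$, we must maximize

$$
\sum_i\lambda_i(2\xi_i-1)\Big[\frac1m\sum_j\Big(g_{ij1}+\sum_{k\ge2}d_{ijk}z_{jk}\Big)-b_i\Big]
$$

over binary $\xi$ and ordered binary $z$. Using $\xi z=\xi-\xi(1-z)$, the negative of this objective is an affine function plus

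$$
\sum_{i,j,k}\frac{2\lambda_id_{ijk}}m\,\xi_i(1-z_{jk}).
$$

Create a source, a sink and one vertex per variable, with value $1$ meaning the source side. Add the following arcs.

* For each term in the last sum, add $\xi_i\to z_{jk}$ with capacity $2\lambda_id_{ijk}/m$.
* For a linear term $a\zeta$, add $\zeta\to\text{sink}$ with capacity $a$ if $a\ge0$, and $\text{source}\to\zeta$ with capacity $-a$ otherwise.
* Add $z_{j,k+1}\to z_{jk}$ with infinite capacity.

The finite cuts are exactly the feasible assignments. Their capacities equal the negative objective plus a known constant. This proves the first claim.

For $L(\nu,\cdot)$, divide $(0,1)$ at the cumulative weights of $\nu$ and at the multiples of $1/m$. There are at most $n+m$ cells. Inside each, $\tau_\nu$ is constant. For any labeling, $F_Q(\tau_\nu(u))$ is a multiple of $1/m$, so $F_Q(\tau_\nu(u))-u$ has constant sign on the cell. The midpoint rule is therefore exact, and we may replace $\lambda$ by masses at the midpoints. Since $g_{ijk}\in\{0,1\}$, at most one $d_{ijk}$ is nonzero for each $(i,j)$. This gives the arc count. ∎

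**Proof of Theorem 3.7.** (a) Fix $Q\in\mathcal Q(\mu)$. Attach labels drawn from $Q$ to the inputs, and let $\hat Q\in\mathcal Q(\hat\mu)$ be the resulting empirical law. Jensen's inequality gives $L(\nu,Q)\le\mathbb EL(\nu,\hat Q)\le\mathbb EV(\nu,\hat\mu)$. Taking the supremum over $Q$ proves the first inequality.

Now let $c$ be an allocation for $\mu$. Apply (5) with $\hat\mu$ in place of $\mu$ and $\kappa=0$, and take expectations:

$$
\mathbb EV(\nu,\hat\mu)\le\mathbb E_\mu\max_y\phi_c(X,y)+\int_0^1\mathbb E\Big|\frac1m\sum_jc_u(x_j)-u\Big|\,du .
$$

Given the inputs, draw independent $Z_j\sim\mathrm{Bernoulli}(c_u(x_j))$. Unconditionally they are independent $\mathrm{Bernoulli}(u)$ variables. By conditional Jensen, the integral is at most

$$
\int_0^1\mathbb E\Big|\frac{\mathrm{Bin}(m,u)}m-u\Big|\,du=\mathbb EW_1(\hat{\mathsf U}_m,\mathsf U)\le\int_0^1\sqrt{\frac{u(1-u)}m}\,du=\frac\pi{8\sqrt m}.
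$$

Take the infimum over $c$ and use Theorem 3.2. For equality, let $s(x,y)=x$ and $\mu=\nu=\mathsf U$. Then $V(\nu,\mu)=0$ and $V(\nu,\hat\mu)=W_1(\hat\mu,\mathsf U)$.

(b) By (1) and Jensen's inequality, $V(s_\sharp P,\mu)\le\mathbb EV(s_\sharp\hat P_n,\mu)$. By (a), applied conditionally on the calibration data, this is at most $\mathbb E\hat V$.

Changing one calibration score changes $\hat V$ by at most $1/n$, by (1). Changing one input changes the empirical CDF of each labeling by at most $1/m$, and hence changes $\hat V$ by at most $1/m$. The bounded differences inequality and Lemma A.2 give the probability statement.

The sets in (1) are half-lines, so $|V(\nu,\mu)-V(\nu',\mu)|\le\|F_\nu-F_{\nu'}\|_\infty$ for laws on $\mathbb R$. The DKW inequality and (a) give the bound on $\mathbb E\hat V$. ∎

### A.4 Minimax Weights

**Proof of Theorem 4.1.** (a) The law of $\tilde\nu$ is the same under all $Q\in\mathcal Q(\mu)$. Let $\bar\nu$ be its mean, a probability measure on $T$. By (1) and Jensen's inequality, $\mathbb EL(\tilde\nu,Q)\ge L(\bar\nu,Q)$. The supremum over $Q$ is therefore at least $V(\bar\nu,\mu)\ge V_T^*(\mu)$.

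(c) Let $\hat Q\in\mathcal Q(\hat\mu)$ be the empirical law of the inputs with their unobserved labels. For all $\nu$,

$$
L(\nu,Q)\le L(\nu,\hat Q)+\|F_{\hat Q}-F_Q\|_\infty\le V(\nu,\hat\mu)+\|F_{\hat Q}-F_Q\|_\infty. \tag{6}
$$

Apply the DKW inequality.

(b) Let $\mathsf U_r$ be uniform on $u_1,\dots,u_r$, and define

$$
V^{(r)}(\nu)=\max_{Q'\in\mathcal Q(\hat\mu)}W_1\big((F_{Q'})_\sharp\nu,\mathsf U_r\big).
$$

By (1), $|V^{(r)}(\nu)-V(\nu,\hat\mu)|\le W_1(\mathsf U_r,\mathsf U)=1/(4r)$.

Fix a feasible array $a$ in the linear program. Consider the gap functional whose levels are indexed by the pairs $(i,k)$ with $a_{ik}>0$, with masses $a_{ik}$, targets $u_i$ and functions $\mathbf 1\{t\le t_k\}$. Under the substitution $\gamma_{ikj}=a_{ik}c_{ik}(x_j)$, minimizing over $(\gamma,v)$ is exactly the right side of (2). Its value is therefore

$$
\max_{Q'\in\mathcal Q(\hat\mu)}\sum_{i,k}a_{ik}\,|F_{Q'}(t_k)-u_i|.
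$$

The array $a$ couples $\mathsf U_r$ with $\nu_a=\sum_{i,k}a_{ik}\delta_{t_k}$, so this value is at least $V^{(r)}(\nu_a)$. Equality holds if $a$ is the monotone coupling of these two laws. Indeed, every $F_{Q'}$ is nondecreasing, so that one coupling is optimal for all $Q'$ at once. It follows that $\hat\nu$ minimizes $V^{(r)}$ among laws on $\{t_1,\dots,t_p\}$.

If $T=\overline{\mathbb R}$, rounding a threshold down to this grid preserves $F_{Q'}(t)$ for every $Q'\in\mathcal Q(\hat\mu)$. So in both cases $\hat\nu$ minimizes $V^{(r)}$ among laws on $T$. Hence $V(\hat\nu,\hat\mu)\le V(\nu,\hat\mu)+1/(2r)$ for each fixed $\nu$ on $T$. Combining this with (6), the DKW inequality and Theorem 3.7(a),

$$
\mathbb EL(\hat\nu,Q)\le V(\nu,\mu)+\frac{\pi/8+1/4+\sqrt{\pi/2}}{\sqrt m}\le V(\nu,\mu)+\frac2{\sqrt m}.
$$

Take the infimum over $\nu$.

(d) We use Le Cam's two-point argument. Let $\mathcal X=[0,1]$, $s(x,y)=x$, $h(t)=\min(t,1-t)$ and $\eta=(2m)^{-1/2}$. Let $\mu_0$ and $\mu_1$ have CDFs $t$ and $t+\eta h(t)$ on $[0,1]$. Both are atomless and the labels are irrelevant, so $V_T^*(\mu_0)=V_T^*(\mu_1)=0$.

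Thresholds may be clipped to $[0,1]$. At threshold $t$ and level $u$, the sum of the two errors is $d=|t-u|+|t+\eta h(t)-u|$. Since $d\ge|t-u|$ and $d\ge\eta h(t)$,

$$
\eta h(u)\le\eta h(t)+\eta|t-u|\le(1+\eta)d.
$$

Integrating over $u$, the two realized gaps of any $\nu$ sum to at least $\eta/(4(1+\eta))$.

Also $\mathrm{KL}(\mu_1\|\mu_0)\le\chi^2(\mu_1\|\mu_0)=\eta^2$. By Pinsker's inequality, the two sample laws have total variation distance at most $\sqrt{m\eta^2/2}=1/2$. Integrate the sum of the gaps against their common part, which has mass at least $1/2$. The larger of the two expected gaps is then at least

$$
\frac\eta{16(1+\eta)}=\frac1{16(1+\sqrt{2m})}\ge\frac1{40\sqrt m}.\qquad∎
$$

### A.5 Examples

**Proof of Proposition 6.1.** (a) For every $x$, $\min_ys(x,y)\le1-1/K\le\max_ys(x,y)$. The point mass at $1-1/K$ is therefore in the band. Its CDF takes only the values $0$ and $1$, so

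$$
V_{\rm sd}(\nu)\ge\int_0^1\min(u,1-u)\,du=\frac14.
$$

At $\nu_0$, the integrand of $B_{\rm CL}$ equals $\min(u,1-u)$. Proposition 3.5 supplies the remaining inequalities.

(b) By (a) and Proposition 3.5, $V(\nu,\mu)\ge1/8$ for every $\nu$. The stated $\tau$ is nondecreasing and left-continuous, so it is a quantile function. Both $F_\downarrow$ and $F_\uparrow$ are continuous. Thus $F_Q(\tau(u))\le u$ for $u\le1/2$, and $F_Q(\tau(u))\ge u$ for $u>1/2$. By Fubini's theorem, the realized gap is

$$
\frac14-\int_0^{1/2}Q(S\le\tau(u))\,du-\int_{1/2}^1Q(S>\tau(u))\,du=\frac14-\mathbb E_Q\psi(S),
$$

where $\psi(t)=(\frac12-F_\downarrow(t))_++(F_\uparrow(t)-\frac12)_+$.

The two candidate scores are $Z=\min_ys(X,y)\le1/2$ and $1-Z$. They satisfy $F_\uparrow(Z)=0$, $F_\downarrow(1-Z)=1$ and $F_\uparrow(1-Z)=1-F_\downarrow(Z)$. Hence

$$
\psi(Z)=\psi(1-Z)=\big(\tfrac12-F_\downarrow(Z)\big)_+.
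$$

Since $F_\downarrow(Z)$ is uniform, $\mathbb E_Q\psi(S)=1/8$ whatever the labels are. ∎

**Proof of Proposition 6.2.** Take $\ell(x,y)=y$, $\beta=\varepsilon$ and the allocation $c_u(x)=\mathbf 1\{x\le u\}$. Then

$$
\int_0^1|\mathbf 1\{x+\varepsilon y\le u\}-c_u(x)|\,du\le\varepsilon y.
$$

So $R(\beta\ell)\le0$, and the bound of Corollary 3.3 is at most $\varepsilon^2$.

Let $F_0$ be the CDF of $\mathsf U$. Labeling every input $0$ shows that a valid band has $F_\downarrow\ge F_0$. For fixed $t$, giving label $1$ exactly to the inputs in $(t-\varepsilon,t]$ respects the constraint, and shows that $F_\uparrow(t)\le F_0(t-\varepsilon)$. The band therefore contains $F_0(\cdot-\varepsilon)$, whose realized gap is $\int_0^1\min(u,\varepsilon)\,du=\varepsilon-\varepsilon^2/2\ge\varepsilon/2$. ∎
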